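# On the Generalization of Low False-Positive Learning: A Short Proof Using a Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Asymmetric Support Vector Machine (ASVM) is designed for tasks in which false positives are especially costly. Its main guarantee, due to Wu, Lin, Chien, Chen, and Chen, bounds the true false-positive rate by the portion of negative outliers plus a term that decreases with the margin. The usual proofs of such bounds rest on symmetrization or on Gaussian randomization. In this paper, we give a proof that needs neither. We consider a random walk that, at each step, stays put, subtracts a training point, or adds a fresh point. Hoeffding's inequality shows that the halfspace defined by its endpoint rarely overfits. The perceptron inequality shows that if any classifier overfits by a margin, then this halfspace overfits with appreciable probability. Comparing the two probabilities proves the bound, with its original constants and simultaneously for all thresholds and margins.

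**Index Terms**—Support Vector Machine, low false-positive learning, margin bound, perceptron

## 1 Introduction

A spam filter that discards good mail is of little use, however accurate it is overall. For applications of this kind, Wu et al. [18] introduced the ASVM, which separates the negative class from a high-confidence core of the positive class. Few false positives on the training data matter only if they lead to few false positives on unseen data. The main theorem of [18], Theorem 5 there, provides this link. It asserts that, with probability at least $1-\delta$ over a sample of size $m$, every function $f$ in the model class satisfies

$$
\mathrm{fa}(f)<\mathrm{out}(f)+\sqrt{\frac2m\left(\frac{1024}{\gamma^2}\ln\Big(\frac{17em\gamma^2}{512}\Big)\log_2(578m)+\ln\frac4\delta\right)}. \tag{1}
$$

Here $\mathrm{fa}(f)$ is the true false-positive rate, $\mathrm{out}(f)$ is the portion of negative outliers in the sample, and $\gamma$ is the class-margin.

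The difficulty is that (1) must hold for infinitely many functions at once, in a space of infinite dimension. The proof in [18] uses a second sample, random permutations, a bound on covering numbers by the fat-shattering dimension, and a bound on that dimension. Shorter routes go through Rademacher complexity or PAC-Bayesian analysis, but each has general machinery of its own.

In this paper, we replace the whole function class by a single random halfspace. Our contributions are twofold. First, we obtain a proof whose only ingredients are the expansion of a squared norm, Markov's inequality, and the tail bound for one binomial variable. Second, the proof allows the threshold and the margin to depend on the sample, as they do in a trained ASVM, while the argument in [18] fixes them in advance.

One point about the statement needs care. The first logarithm in (1) vanishes at $m\gamma^2=512/(17e)\approx11.08$, and we show that (1) is false there. Some lower bound on $m\gamma^2$ is therefore implicit in [18]. Its last step replaces $d$ by the upper bound $1024/\gamma^2$ in $d\ln(34em/d)$, which monotonicity justifies when $m\gamma^2\ge512/17\approx30.1$. We prove (1) on the larger range $m\gamma^2\ge11.1$.

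Section 2 discusses earlier proofs and fixes the setting. Section 3 analyzes the random walk, and Section 4 derives the bound. Section 5 concludes. The Appendix contains the binomial tail bound and the counterexample.

## 2 Preliminaries

We first describe the known approaches and the ideas we borrow from them, and then define the quantities in (1).

### 2.1 Related Works

The proof in [18] adapts the covering argument of Bartlett [3], using the dimension bound of Bartlett and Shawe-Taylor [5]. Zhang [19] showed that the required covers can instead be obtained from mistake bounds for online learning. Koltchinskii and Panchenko [11] and Bartlett and Mendelson [4] gave the Rademacher argument now found in textbooks. Langford and Shawe-Taylor [12] and McAllester [15] applied the PAC-Bayesian theorem to Gaussian perturbations of the weight vector. Grønlund et al. [8] used random projection and rounding, which Larsen and Schalburg [13] refined to obtain asymptotically tight bounds. Table 1 lists what each route uses when written out in full.

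**Table 1. Ingredients of the proofs**

| Route | Tail bound | Further ingredients |
|---|---|---|
| Fat-shattering [3], [18] | Hoeffding | second sample, permutations, covering theorem, dimension bound |
| Online covers [19] | Hoeffding | second sample, permutations, mistake bound, counting the cover |
| Rademacher [4], [11] | McDiarmid | ramp loss, second sample, random signs, contraction, norm of a signed sum |
| PAC-Bayes [12], [15] | binomial | change of measure, Gaussians on the feature space, their divergence and tails |
| Discretization [8] | binomial | Gaussian projection, randomized rounding, counting a grid |
| This paper | binomial | mistake bound, Markov's inequality |

Several of these routes give sharper bounds than ours. For example, the Rademacher bound has no factor $\ln m$. Our contribution is the proof, and we claim no new rate.

The closest work is [19]. The idea of approximating an arbitrary weight vector by a short run of an online learner comes from there, and inequality (4) below is the classical perceptron argument of Novikoff [17]. Conditioning on the few training points that define a hypothesis is the sample compression argument of Littlestone and Warmuth [14]. Graepel et al. [7] and Moran et al. [16] combine the perceptron with compression to bound the error of the perceptron's own output. That does not give (1), since two classifiers that agree on the sample may disagree elsewhere.

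Other parts of our argument also have precedents. Angluin [2] finds counterexamples to a hypothesis by random sampling, and Ben-David et al. [6] guess the updates of a mistake-bounded learner. Random and fractional covers generated by learning rules appear in [10] and [1]. Charging for a set of hypotheses by its probability is a basic PAC-Bayesian idea.

What we add is to draw the perceptron updates blindly from a mixture of the sample and the unknown distribution. One walk then approximates the target on both, so no symmetrization is needed. We are not aware of an earlier proof along these lines.

### 2.2 Asymmetric Support Vector Machines

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ be drawn i.i.d. from a distribution $D$ on $\mathcal X\times\{\pm1\}$, and let $0<\delta<1$. All Hilbert spaces below are real and separable. Let $\Phi$ be a measurable feature map into a Hilbert space $\mathcal H$ with $\|\Phi(\mathbf x)\|\le1$, as holds for the Gaussian RBF kernel. The model class is

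$$
\mathcal F=\{\mathbf x\mapsto\langle\mathbf w,\Phi(\mathbf x)\rangle:\|\mathbf w\|\le1\}.
$$

This is the normalization behind the dimension bound $1024/\gamma^2$ used in [18]. Following Section 4 of [18], we take $0<\gamma<\rho$ and set

$$
\mathrm{fa}(f)=D\Big\{(\mathbf x,-1):f(\mathbf x)>\rho-\frac\gamma2\Big\},\qquad
\mathrm{out}(f)=\frac1m\big|\{i:y_i=-1,\ f(\mathbf x_i)>\rho-\gamma\}\big|.
$$

In [18], the empirical term is written $\Pr^{emp}(\mathbf o_i^-)$. For a trained ASVM, it is also described there as the portion of instances that are negative and whose dual variable is at its upper limit. An instance counted by $\mathrm{out}(f)$ has positive slack, so complementary slackness puts its dual variable at that limit. A bound in terms of $\mathrm{out}(f)$ thus covers both descriptions.

We use Hoeffding's inequality [9] in the following form, proved in Appendix A.1. If $N$ is binomial with at most $m$ trials and $\epsilon>0$, then

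$$
\Pr\{N\le\mathbb EN-m\epsilon\}\le e^{-2m\epsilon^2}. \tag{2}
$$

## 3 The Random Walk

In this section, we show that a walk that knows nothing about a target $\mathbf u$ has a definite chance of approximating it.

**Lemma 1.** *Let $Q$ be a distribution on the unit ball of a Hilbert space with $Q\{\mathbf 0\}\ge\eta>0$, and let $\mathbf V$ be the sum of $k$ independent draws from $Q$. If $\|\mathbf u\|^2\le k$, then with probability at least $\eta^k$,*

$$
Q\{\mathbf s:\langle\mathbf u-\mathbf V,\mathbf s\rangle\ge1\}<\eta. \tag{3}
$$

**Proof.** View the partial sums as a walk from $\mathbf 0$. Call a position $\mathbf v$ *good* if (3) holds with $\mathbf v$ in place of $\mathbf V$. From a good position, call the step $\mathbf s$ *correct* if $\mathbf s=\mathbf 0$. From any other position $\mathbf v$, call it correct if $\langle\mathbf u-\mathbf v,\mathbf s\rangle\ge1$. In either case the next step is correct with probability at least $\eta$, so all $k$ steps are correct with probability at least $\eta^k$.

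Suppose they are. If the walk reaches a good position before its last step, it stays there. Otherwise every step satisfies

$$
\|\mathbf u-\mathbf v-\mathbf s\|^2=\|\mathbf u-\mathbf v\|^2-2\langle\mathbf u-\mathbf v,\mathbf s\rangle+\|\mathbf s\|^2\le\|\mathbf u-\mathbf v\|^2-1. \tag{4}
$$

Then $\|\mathbf u-\mathbf V\|^2\le\|\mathbf u\|^2-k\le0$, so $\mathbf V=\mathbf u$, which is also good. □

## 4 Generalization Performance

We first prove a bound for unlabeled points. The ASVM bound then follows by a change of variables.

**Theorem 2.** *Let $\mathbf z_1,\dots,\mathbf z_m$ be drawn i.i.d. from a distribution $P$ on the unit ball of a Hilbert space, and let $P_m$ be their empirical distribution. With probability at least $1-\delta$, for every integer $k\ge1$ and every $\mathbf u$ with $\|\mathbf u\|^2\le k$,*

$$
P\{\mathbf z:\langle\mathbf u,\mathbf z\rangle>2\}<P_m\{\mathbf z:\langle\mathbf u,\mathbf z\rangle>0\}+\frac{k+1}m+\epsilon_k, \tag{5}
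$$

*where*

$$
\epsilon_k=\sqrt{\frac{k\ln(4m+2)+\ln(1/\delta)}{2m}}.
$$

**Proof.** Fix $k$ and put $\eta=1/(2m+1)$. Draw $k$ instructions, independently of each other and of the sample:

- with probability $\eta$, do nothing;
- with probability $\eta$ for each index $i$, subtract the $i$th sample point;
- with probability $m\eta$, add a fresh draw from $P$.

Let $\mathbf V$ be the result of following them from $\mathbf 0$, and let $A=\{\mathbf z:\langle\mathbf V,\mathbf z\rangle>1\}$. We estimate in two ways the probability of the event

$$
E=\{P(A)-P_m(A)\ge k/m+\epsilon_k\}.
$$

*Step 1: $E$ is rare.* Condition on the instructions, including the fresh draws, and on the at most $k$ sample points that they name. Then $A$ is fixed, and the other sample points are still i.i.d. from $P$. The number $N$ of these that lie in $A$ is binomial with mean at least $mP(A)-k$. On $E$, we have $N\le mP_m(A)\le mP(A)-k-m\epsilon_k$. By (2),

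$$
\Pr(E)\le e^{-2m\epsilon_k^2}=\delta\,2^{-k}\eta^k.
$$

*Step 2: A violation of (5) gives $E$ probability at least $\eta^k$.* Fix a sample for which some $\mathbf u$ with $\|\mathbf u\|^2\le k$ violates (5), and fix such a $\mathbf u$. Given the sample, the steps are i.i.d. with a law $Q$ satisfying

$$
Q\{\mathbf 0\}\ge\eta,\qquad Q\{-\mathbf z_i\}\ge\eta\ \text{ for all }i,\qquad Q\ge m\eta P.
$$

By Lemma 1, with probability at least $\eta^k$, the set $B=\{\mathbf s:\langle\mathbf u-\mathbf V,\mathbf s\rangle\ge1\}$ has $Q(B)<\eta$. In that case $P(B)<1/m$, and no $-\mathbf z_i$ lies in $B$.

Every $\mathbf z\notin B$ with $\langle\mathbf u,\mathbf z\rangle>2$ belongs to $A$. Every $\mathbf z_i\in A$ has $\langle\mathbf u,\mathbf z_i\rangle>\langle\mathbf V,\mathbf z_i\rangle-1>0$. Hence

$$
P(A)\ge P\{\mathbf z:\langle\mathbf u,\mathbf z\rangle>2\}-\frac1m,\qquad
P_m(A)\le P_m\{\mathbf z:\langle\mathbf u,\mathbf z\rangle>0\}.
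$$

Since $\mathbf u$ violates (5), the event $E$ occurs.

*Step 3: Comparison.* By Step 2, every violating sample lies in the measurable set on which $\Pr(E\mid\mathbf z_1,\dots,\mathbf z_m)\ge\eta^k$. By Step 1 and Markov's inequality, this set has probability at most $\delta2^{-k}$. Summing over $k\ge1$ completes the proof. □

**Theorem 3.** *With probability at least $1-\delta$, for all $f\in\mathcal F$ and all $0<\gamma<\rho$ simultaneously,*

$$
\mathrm{fa}(f)<\mathrm{out}(f)+\frac{k+1}m+\epsilon_k,\qquad k=\lceil64/\gamma^2\rceil. \tag{6}
$$

*On the same event, (1) holds whenever $m\gamma^2\ge11.1$.*

**Proof.** If $\rho-\gamma/2\ge1$, then $\mathrm{fa}(f)=0$ and both claims are immediate. We may therefore assume $\rho-\gamma/2<1$, which gives $\gamma<2$ and $0<\rho-\gamma<1$.

*Step 1: Change of variables.* Map a negative instance to $\mathbf z=(\Phi(\mathbf x),1)/\sqrt2\in\mathcal H\oplus\mathbb R$ and a positive instance to $\mathbf z=\mathbf 0$. This map does not depend on $f$, $\rho$, or $\gamma$, and we apply Theorem 2 to the mapped sample. For $f=\langle\mathbf w,\Phi(\cdot)\rangle$, take

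$$
\mathbf u=\frac{4\sqrt2}{\gamma}(\mathbf w,\gamma-\rho),\qquad\text{so that}\qquad\|\mathbf u\|^2\le\frac{64}{\gamma^2}\le k.
$$

Then $\langle\mathbf u,\mathbf z\rangle$ equals $4(f(\mathbf x)-\rho+\gamma)/\gamma$ on negative instances and $0$ on positive ones. Thus (5) is exactly (6).

*Step 2: The constants of (1).* Let $R$ be the square root in (1), and let $L=\ln(17em\gamma^2/512)$. Since $m\gamma^2\ge11.1$, we have $L>0.0018$. Since $\log_2(578m)>9$,

$$
R^2>\frac{18432\,L}{m\gamma^2}.
$$

If $R>1$, then (1) is trivial, so suppose $R\le1$. This forces $L\ge1$, because $L<1$ would give $m\gamma^2<31$ and $R^2>18432\cdot0.0018/31>1$.

As $\gamma<2$, we have $k+1<72/\gamma^2$. It follows that $(k+1)/m\le R^2/2\le R/2$. Comparing the radicands term by term gives $\epsilon_k\le R/2$. Hence (6) implies (1). □

Because Theorem 3 is uniform in $\rho$ and $\gamma$, it applies to the values returned by training. Given an ASVM solution $(\mathbf w,\rho,\gamma)$ with $\mathbf w\ne\mathbf 0$ and $0<\gamma<\rho$, divide all three by $\|\mathbf w\|$. This changes neither $\mathrm{fa}$ nor $\mathrm{out}$, so the theorem holds with the geometric class-margin $\gamma/\|\mathbf w\|$ in place of $\gamma$.

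## 5 Conclusions

We have proved the false-positive bound for the ASVM by estimating the probability of one event in two ways. The argument uses no symmetrization, covering numbers, contraction inequality, or Gaussian measure. It recovers the constants of [18], replaces the two logarithmic factors in (1) by one in (6), and permits the threshold and margin to be learned from the data.

## Appendix A

### A.1 Proof of (2)

We include the standard argument for completeness. Let $p$ be the success probability, and put $\psi(\lambda)=\lambda p+\ln(1-p+pe^{-\lambda})$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(\lambda)=q(1-q)\le1/4$, where $q=pe^{-\lambda}/(1-p+pe^{-\lambda})$. Hence $\psi(\lambda)\le\lambda^2/8$, and independence gives $\mathbb E\,e^{\lambda(\mathbb EN-N)}\le e^{m\lambda^2/8}$. Markov's inequality with $\lambda=4\epsilon$ yields (2). □

### A.2 Necessity of a Lower Bound on $m\gamma^2$

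We show that (1) fails at $m\gamma^2=512/(17e)$, even for the Gaussian RBF kernel with $\rho$ and $\gamma$ fixed in advance. At this value, the square root in (1) equals $\sqrt{2\ln(4/\delta)/m}$.

Let $n\ge2$, $m=12n$, $a=1/\sqrt{2n}$, and $\rho=\gamma+a/4$. Since $\gamma^2<1/n$, we have $\gamma<3a/2$ and hence $\rho-\gamma/2<a$. Choose $n$ patterns so far apart that the kernel value of each distinct pair lies in $[0,1/(4n)]$. Let $D$ be uniform on these patterns, all labeled $-1$.

Let $U$ be the set of patterns missing from the sample, and put $\mathbf w=a\sum_{\mathbf x\in U}\Phi(\mathbf x)$. Then $\|\mathbf w\|^2\le a^2(n+n/4)<1$. The corresponding $f$ is at least $a$ on $U$ and at most $a/4=\rho-\gamma$ on the sample. Therefore $\mathrm{out}(f)=0$ and $\mathrm{fa}(f)=|U|/n$.

The variable $|U|/n$ lies in $[0,1]$ and has mean $(1-1/n)^{12n}\ge c$, where $c=4^{-12}$. It is thus at least $c/2$ with probability at least $c/2$. For $\delta=c/4$ and large $n$, this contradicts (1). □
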